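# Irrevocable sample selection for arbitrary data streams: constant-factor guarantees for smooth Gaussian process models in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor watches a stream of environmental conditions and must choose, irrevocably, at most $k$ moments at which to sample a latent quantity modeled by a Gaussian process. Known constant-factor guarantees for this task rest on assumptions about the stream, such as random order or periodicity. We show that, when the utility is information gain, smoothness of the covariance function can replace all such assumptions. For the squared exponential covariance in fixed dimension $d$, a deterministic threshold rule obtains a constant fraction of the offline optimum on every stream, for every budget and noise level. The fraction is at least $1/10$ for $d=2$. A second rule has a ratio that tends to one, at the optimal rate, as the stream becomes redundant. We also determine how much smoothness is needed, for fixed dimension and noise level. Among isotropic spectral densities that are decreasing and concave on a log-log plot, a constant fraction is attainable exactly when the density is at most $|\omega|^{-c\log\log|\omega|}$ at high frequencies, for some $c>0$. For the Matérn covariance with smoothness $\nu$, the optimal fraction is $\Theta((\log k)^{-d/(2\nu+d)})$.

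## I. Introduction

An underwater vehicle that carries $k$ single-use water samplers has to decide where to use them before it has seen the rest of its route. A moored observatory faces the same decision over years. A common approach is to model the quantity of interest, such as a plankton concentration, as a Gaussian process (GP) over a few measurable covariates, and to seek the samples that carry the most information about it. A condition that is passed over cannot be revisited, and a used sampler cannot be recovered.

This is a submodular secretary problem, and algorithms for that problem assume that observations arrive in random order. Sensor data are strongly correlated, so the assumption fails. Flaspohler, Roy and Girdhar [1] replaced it with periodicity and independent noise, and suggested seeking guarantees for streams with other kinds of structure. Their bound contains a factor of at most $P/k$, where $P$ is the number of periods. In their field experiment, with seven years and 84 samples, it guarantees less than $1/18$ of the optimum.

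Some assumption on the stream would seem to be necessary. Even with an additive utility, a stream can offer better and better observations and stop at an unknown time, which rules out a constant fraction of the optimum. We show that the covariance function used in [1] makes such streams impossible in fixed dimension. The reason is a determinant inequality. Submodularity bounds the information missed by a sample set in terms of the posterior variances at the rejected observations. For the squared exponential (SE) covariance, these variances can be replaced by their *squares* at the cost of a constant factor.

Our results concern information gain with a known covariance function, and make no assumption on the stream.

- For the SE covariance on $\mathbb R^d$, a linearly rising threshold obtains at least $1/(2^{d+1}+1+2^{1-d/2})$ of the offline optimum (Theorem 1). This is $1/10$ for the two-dimensional model of [1].
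- For the same covariance, a second threshold schedule has relative loss $O_d(\log u/u)$ when the optimum is only $e^{-u}$ times the value of $k$ independent samples. This rate is optimal as $u\to\infty$ (Theorems 2 and 4).
- For fixed dimension and noise level, we characterize the regular covariances, defined in Section IV, that admit a constant ratio. We also find the optimal order of the ratio for every Matérn covariance. The second schedule attains both bounds (Theorems 3 and 4).

## II. Related Work

Offline, the greedy algorithm obtains $1-1/e$ of the optimum of a monotone submodular function [2], and it is widely used for GP sensor placement [3]. For irrevocable choices in random order, Bateni et al. [4] obtained the ratio $(1-1/e)/7$, and Das et al. [5] used their algorithm on an underwater vehicle. Kesselheim and Tönnis [6] improved the ratio. Abdi et al. [7] recently obtained $1/e$ for every $k$ and the optimal limit $1-1/e$ for large $k$. These last constants are better than ours and apply to all monotone submodular utilities, but they depend on random order. The relaxations in [8] and [1] also make stochastic assumptions.

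The closest work on arbitrary order is that of Eghbali, Saunderson and Fazel [9]. They give primal-dual algorithms for online experimental design with arbitrary measurement vectors, including the log-determinant objective. With parameters that enforce a hard budget $k$, their guarantee is of order $1/\log k$. Prices that rise as the budget is spent, and lower bounds built from nested prefixes, are standard in online packing [10], [11], and we use both. Our contribution is the analysis that removes or reduces the logarithm for stationary covariances.

The maximum information gain over a fixed domain is well understood [12]–[14], and Lemma 5 is an estimate of this familiar kind. Such estimates do not control a competitive ratio, because a stream may occupy a curve, a family of tiny clusters, or an unbounded region. Lemmas 1 and 2 instead compare information gains on arbitrary point sets. The Gaussian case of Lemma 1 was suggested by the beam splitter of quantum optics. Lemma 2 is a covering argument in the spirit of Shearer's inequality [15].

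## III. Technical Background

### A. The utility function

The latent quantity is a GP on $\mathbb R^d$ with unit variance and covariance $\int S(\omega)e^{i\omega\cdot(x-y)}d\omega$, where $S$ is its spectral density. Each sample has independent Gaussian noise of variance $1/s$. The utility of a sample set $A$ with covariance matrix $K_A$ is
$$f(A)=\log\det(I+sK_A).$$
This is twice the information gain. The entropy of $k$ noisy samples is $f(A)/2$ plus a constant, so $f$ is the entropy criterion normalized to $f(\emptyset)=0$.

If $\sigma_A^2(x)$ is the posterior variance at $x$, the marginal gain of $x$ is $f_A(x)=\log(1+s\sigma_A^2(x))$. The first sample gains exactly
$$v=\log(1+s),$$
and no sample gains more.

### B. Weighted designs and submodularity

A *design* $\mu$ is a finite list of points $x$ with weights $w_x>0$. We write $tA$ for the design that gives weight $t$ to each point of $A$. For an integrable $U\ge0$, let $\phi_U(x)\in L^2(\mathbb R^d)$ be the function $\sqrt{U(\omega)}e^{i\omega\cdot x}$. Define
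$$G=I+\sum_x w_x\phi_U(x)\phi_U(x)^*,\qquad F(U,\mu)=\log\det G,\qquad \sigma^2_{U,\mu}(x)=\langle\phi_U(x),G^{-1}\phi_U(x)\rangle .$$
Then $f(A)=F(S,sA)$ and $\sigma_A^2=\sigma^2_{S,sA}$. We use four elementary facts.

**(F1)** In each argument, $F$ is nondecreasing and concave and has diminishing returns. In particular it is subadditive. Also $F(tU,\mu)=F(U,t\mu)$.

**(F2)** $F(U,\mu+\mu')\le F(U,\mu)+\sum_{x\in\mu'}w'_x\sigma^2_{U,\mu}(x)$.

**(F3)** Translating $U$ does not change $F(U,\mu)$.

**(F4)** $\sigma^2_{U,\mu}$ is nondecreasing in $U$, and $\sigma^2_{tU,\mu}=t\sigma^2_{U,t\mu}$.

Facts (F1) and (F2) are properties of $\log\det(I+\cdot)$ on positive semidefinite matrices, since $G$ is affine in $\mu$ and the weighted Gram matrix is linear in $U$. Translating $U$ conjugates that matrix by a diagonal unitary, which gives (F3). Fact (F4) follows from the formula
$$\sigma^2_{U,\mu}(x)=\min_c\Big\{\int U(\omega)\Big|e^{i\omega\cdot x}-\sum_{y\in\mu}c_ye^{i\omega\cdot y}\Big|^2d\omega+\sum_{y\in\mu}\frac{|c_y|^2}{w_y}\Big\}.$$

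## IV. Proposed Model

A stream is any nonempty sequence $x_1,\dots,x_N$ in $\mathbb R^d$. Repeated points count as different observations. An algorithm samples or rejects each observation on arrival and takes at most $k$ samples. We write $A$ for its sample set and $A^*$ for a best set of at most $k$ observations in hindsight.

Let $\rho(k)$ be the supremum, over randomized algorithms that are told $N$, of the worst-case ratio $\mathbb E f(A)/f(A^*)$. Our own algorithm is deterministic and does not use $N$.

A covariance is **regular** if $S(\omega)=g(|\omega|)$, where $g:[0,\infty)\to(0,\infty)$ is nonincreasing and $\log g(e^t)$ is concave in $t$. Two examples are:

- the SE covariance, with $g(r)\propto e^{-r^2/2}$;
- the Matérn covariance, with $g(r)\propto(1+r^2)^{-\nu-d/2}$ and $\nu>0$.

Lengthscales, including different ones on different axes, are absorbed by a linear change of coordinates and do not affect any bound. The smoothness condition that will matter is
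$$g(r)\le r^{-c\log\log r}\quad\text{for some }c>0\text{ and all large }r.\tag{1}$$

Below, $Q(r)=[-r,r]^d$. Positive constants $c$ and $C$ may depend on $d$, $s$ and the covariance, but never on $k$ or the stream. The constant $C_d$ depends only on $d$.

## V. Proposed Sampling Algorithm

The algorithm posts a price $\tau_j$ for its $j$th sample, and takes the first observation whose gain meets that price.

> **Algorithm 1: Rising-price sampling**
>
> **Input:** stream $x_1,x_2,\dots$, capacity $k$, prices $\tau_1\le\dots\le\tau_k\le v$
>
> 1. Set $A\leftarrow\emptyset$.
> 2. For each arriving $x$: if $|A|<k$ and $f_A(x)\ge\tau_{|A|+1}$, add $x$ to $A$.
> 3. Return $A$.

The **linear schedule** is $\tau_j=2^{-d}vj/k$. The **universal schedule** is
$$\tau_j=v\exp\big(-b^{-1}(j/k)\big),\qquad b(\ell)=\frac1{2(1+\ell)}+\frac12\Big(1-\frac{\ell}{1+\log k}\Big)^+ .$$
The function $b$ decreases strictly from $1$ towards $0$ on $[0,\infty)$. It is the share of the budget that may be spent at prices up to $ve^{-\ell}$.

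There is no observation phase and no parameter to tune. With an updated Cholesky factor, each decision takes $O(k^2+kd)$ operations. Since the algorithm does not use $N$, its guarantees hold for every prefix of the stream.

## VI. Theoretical Algorithm Performance

Let $B=A^*\setminus A$ be the optimal observations that the algorithm missed. Since $f(A^*)\le f(A)+f(B)$, the task is to bound $f(B)$ using only that the points of $B$ have small posterior variance. We first state four lemmas, which are proved in the Appendix.

**Lemma 1 (Squaring).** Let $p$ be a probability density on $\mathbb R^d$ and let $q=p*p$. Suppose that
$$\int \frac{p(a)p(b)}{q(a+b)}\,db\le M\quad\text{for all }a,$$
where $0/0=0$. Then for any two designs $\mu$ and $\mu'$,
$$F(q,\mu')\le 2M\,F(p,\mu)+\sum_{x\in\mu'}w'_x\,\sigma^4_{p,\mu}(x).$$

For the SE covariance, take $p=S$, the standard normal density. The integrand is $\pi^{-d/2}e^{-|a-b|^2/4}$, so $M=2^d$. Moreover $S\le2^{d/2}q$. Hence, for all $t>0$,
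$$F(S,tB)\le2^{d+1}f(A)+2^{d/2}\,t\sum_{x\in B}\sigma_A^4(x).\tag{2}$$

**Lemma 2 (Dilation).** If $S$ is regular and $L\ge1$, then for every design $\mu$,
$$F(S(\cdot/L),\mu)\le\lceil L\sqrt d\,\rceil^d\,F(S,\mu).$$

The next two lemmas describe the end of a run with the universal schedule. Put
$$\ell=b^{-1}\Big(\frac{\min\{|A|+1,k\}}k\Big),\qquad\tau=ve^{-\ell},\qquad\Lambda=\min\{(2+\ell)^2,\ 1+\log k\}.$$

**Lemma 3.** Every $x\in B$ has $f_A(x)\le\tau$ and $\sigma_A^2(x)\le(e^\tau-1)/s\le e^{-\ell}$. Moreover,
$$k\tau\le4e\Lambda f(A),\qquad f(A^*)\le(1+4e\Lambda)f(A).$$

Lemma 3 uses no smoothness and recovers the order $1/\log k$ of [9]. It also gives a constant ratio whenever $\ell$ is bounded. For large $\ell$, we apply Lemma 1 to the low frequencies and Lemma 2 to the high frequencies.

**Lemma 4.** Let the covariance be regular, let $\ell$ exceed a sufficiently large constant, and let $R$ satisfy $g(R)=e^{-\ell/4}$. If $L\ge1$ and $g(R/L)\ge\Lambda g(R)$, then $f(A^*)\le CL^df(A)$.

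**Theorem 1.** For the SE covariance and every $k$, $s$ and stream, the linear schedule gives
$$f(A^*)\le\big(2^{d+1}+1+2^{1-d/2}\big)f(A).$$

**Proof.** Let $m=|A|$. If $m=k$, then $f(A)\ge\sum_j\tau_j\ge2^{-d-1}kv\ge2^{-d-1}f(A^*)$.

Otherwise put $t=2^{-d}(m+1)/k\le1/2$. Every $x\in B$ was rejected at a price of at most $tv$, and its posterior variance has not increased since. By convexity of the exponential,
$$s\sigma_A^2(x)\le e^{tv}-1\le2t(e^{v/2}-1).$$
Squaring and dividing by $s=e^v-1$ gives
$$s\sigma_A^4(x)\le4t^2\tanh(v/4)\le t^2v .$$
So (2) yields $f(B)\le2^{d+1}f(A)+2^{d/2}kt^2v$.

The first observation is always sampled, and it gains $v\ge\tau_1+tv/2$. Therefore
$$f(A)\ge\frac{tv}2+\sum_{j=1}^m\tau_j=\frac{2^{-d}v(m+1)^2}{2k}=2^{d-1}kt^2v .$$
Thus $f(B)\le(2^{d+1}+2^{1-d/2})f(A)$, and the theorem follows. ∎

**Theorem 2.** For the SE covariance and every $k$, $s$ and stream, let $u=\log(kv/f(A^*))\ge0$. The universal schedule gives
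$$f(A^*)\le\Big(1+C_d\,\frac{\log(2+u)}{1+u}\Big)f(A).$$

**Proof.** Lemma 3 gives $e^u\le4e(2+\ell)^2e^\ell$, so $1+u=O(1+\ell)$. It is therefore enough to prove the bound with $\ell$ in place of $u$. Lemma 3 settles the case $\ell<10$, so assume $\ell\ge10$.

Let $\lambda_i$ be the eigenvalues of the posterior covariance matrix on $B$. The function
$$\Phi(y)=F(S,sA+e^ysB)-f(A)=\sum_i\log(1+e^ys\lambda_i)$$
is nonnegative and convex, and $f(A^*)\le f(A)+\Phi(0)$. Set
$$\theta=\frac{e^\tau-1}s,\qquad y_0=-\tau-3\log\ell,\qquad y_1=y_0+\log\frac1\theta,\qquad\eta=e^{y_0}ks\theta .$$
By Lemma 3, $\eta\le k\tau/\ell^3=O(f(A)/\ell)$. Fact (F2) gives $\Phi(y_0)\le\eta$. Subadditivity and (2) give
$$\Phi(y_1)\le2^{d+1}f(A)+2^{d/2}\eta .$$

Since $\log(1/\theta)\ge\max\{\ell,v-\tau\}$, we have
$$\frac{-y_0}{y_1-y_0}\le\frac{\tau}{v-\tau}+\frac{3\log\ell}\ell\le\frac{4\log\ell}\ell<1 .$$
So $0$ lies between $y_0$ and $y_1$, and convexity gives
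$$\Phi(0)\le\Phi(y_0)+\frac{4\log\ell}\ell\,\Phi(y_1)\le C_d\frac{\log\ell}\ell f(A).\qquad∎$$

**Theorem 3.** Fix $d$, $s$ and a regular covariance. On every stream, the universal schedule has the following guarantees.

(a) If (1) holds, then $f(A)\ge c\,f(A^*)$.

(b) For the Matérn covariance, $f(A)\ge c\,(1+\log k)^{-d/(2\nu+d)}f(A^*)$.

**Proof.** By Lemma 3 we may assume that $\ell$ is large. Then the radius $R$ of Lemma 4 is also large.

(a) The function $h(t)=\log(g(1)/g(e^t))$ is convex, with $h(0)=0$. At $t=\log R$ we have $h(t)=\ell/4+O(1)$, and (1) gives $h(t)\ge ct\log t$. Using the first estimate when $t<\sqrt\ell$ and the second when $t\ge\sqrt\ell$, we get $h(t)/t\ge c'\log\ell$.

Take the constant $L=e^{3/c'}$, which is at most $R$ for large $\ell$. By convexity,
$$\log\frac{g(R/L)}{g(R)}=h(t)-h(t-\log L)\ge\frac{h(t)}t\log L\ge3\log\ell\ge\log\Lambda .$$
Lemma 4 now applies.

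(b) Let $\beta=2\nu+d$ and $L=\sqrt2\,\Lambda^{1/\beta}$. Since $R$ grows exponentially in $\ell$ and $\Lambda\le(2+\ell)^2$, we have $L\le R$. Hence $g(R/L)/g(R)\ge(L^2/2)^{\beta/2}=\Lambda$. Lemma 4 gives $f(A^*)\le C\Lambda^{d/\beta}f(A)$, and $\Lambda\le1+\log k$. ∎

## VII. Hard Data Streams

We now show that Theorems 2 and 3 are optimal up to constants. The hard streams visit a growing number of distant regions and stop at an unknown time.

For a regular covariance and real $n\ge0$, let $\gamma(n)$ be the supremum of $F(S,s\mu)$ over designs $\mu$ in $[0,1]^d$ of total weight $n$. By (F1) and (F2), $\gamma$ is nondecreasing and concave, with $\gamma(n)\le sn$ and $\gamma(1)\ge v$. The next two lemmas are also proved in the Appendix.

**Lemma 5.** There is $\beta_0>d$ such that $g(Lr)\le L^{-\beta_0}g(r)$ for all large $r$ and all $L\ge1$. For large $n$, define $R(n)$ by $g(R(n))=1/n$. Then
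$$cR(n)^d\le\gamma(n)\le CR(n)^d(\log n)^{d+1}.$$
For the Matérn covariance, $\gamma(n)=\Theta(n^{d/(2\nu+d)})$ on $n\ge1$.

**Lemma 6.** Let $0<\alpha<1$ and $n_1>\dots>n_T\ge1$. Suppose that

(i) $\gamma(xn_i)\le C_0x^\alpha\gamma(n_i)$ for all $i$ and all $x\in[0,1]$;

(ii) $\gamma(n_{i+1})/n_{i+1}\ge2\gamma(n_i)/n_i$ for all $i<T$.

Then for every $k\ge4n_1^2$, with $C$ depending only on $s$,
$$\rho(k)\le C\Big(C_0T^{-\alpha}+\frac{\log k}{\sqrt k}\Big).$$

**Theorem 4.** Fix $d$, $s$ and a regular covariance.

(a) If (1) fails, then $\rho(k)\to0$ as $k\to\infty$.

(b) For the Matérn covariance, $\rho(k)=O((\log k)^{-d/(2\nu+d)})$.

(c) For large $k$, every randomized algorithm has a stream on which $u=\log(kv/f(A^*))$ is $\Theta(\log k)$ and
$$\mathbb Ef(A)\le\Big(1-c\,\frac{\log u}u\Big)f(A^*).$$

**Proof.** (a) There is a sequence $r\to\infty$ along which $n_*=1/g(r)$ equals $r^\beta$ with $\beta=o(\log\log r)$. By Lemma 5, eventually $\beta\ge d$. Put
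$$\alpha=\frac d{2\beta},\qquad T=\lfloor(\log n_*)^{1/3}\rfloor .$$
Then $\alpha\log T\to\infty$ along the sequence.

The function $\psi(n)=\gamma(n)/n^\alpha$ is continuous and tends to $0$ as $n\to0$. By Lemma 5, $\psi(n_*)\ge cn_*^\alpha\ge e^{T^2}$ for large $r$. For $1\le i\le T$, let $n_i\le n_*$ be the least $n$ with $\psi(n)=e^{(T+1-i)T}$. Minimality gives (i) with $C_0=1$.

Since $\gamma(n)/n$ is nonincreasing and at most $s$, we have $n_i/n_{i+1}\ge e^T$ and $n_T\ge e^T/s$. Lemma 5 gives $R(n_i)/R(n_{i+1})\le(n_i/n_{i+1})^{1/\beta_0}$, and hence, for large $r$,
$$\frac{\gamma(n_i)/n_i}{\gamma(n_{i+1})/n_{i+1}}\le C(\log n_*)^{d+1}e^{-(1-d/\beta_0)T}\le\frac12 .$$
This is (ii). Lemma 6 gives $\limsup_k\rho(k)\le CT^{-\alpha}$, and the right side tends to $0$ along the sequence.

(b) Take $\alpha=d/(2\nu+d)$ and $n_i=J^{T-i}$, where $J$ is a large constant and $T=\Theta(\log k)$ is maximal subject to $4n_1^2\le k$. Lemma 5 and $\gamma(n)\le sn$ give (i) and (ii). Apply Lemma 6.

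(c) Let $J=\lceil\log^2k\rceil$, and let $n_1>\dots>n_T$ be the powers of $J$ in $[k^{1/4},k^{1/2}]$. Then $T=\Theta(\log k/\log\log k)$. Group $h$ consists of $D_h=\lfloor k/n_h\rfloor$ sites, each repeated $k$ times. Stream $i$ presents groups $1,\dots,i$, and is padded to a common length with copies of one point.

Put $o_h=D_h\log(1+sn_h)$. The covariance vanishes at infinity, so with the sites far enough apart, stream $i$ has $f(A^*)\ge(1-1/k)o_i$.

By subadditivity and Jensen's inequality, an expected number $m$ of samples from group $h$ has expected value at most $D_h\log(1+sm/D_h)$. This is at most $2o_h$. So the earlier groups and the padding contribute $O(o_i/J)$ in stream $i$. In particular $f(A^*)=\Theta(o_i)$ and $u=\Theta(\log k)$.

In stream $T$, some group $i$ receives at most $k/T$ samples in expectation. The same holds in stream $i$, which has the same prefix and length. On that stream,
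$$\mathbb Ef(A)\le D_i\log\Big(1+\frac{2sn_i}T\Big)+O\Big(\frac{o_i}J\Big)\le\Big(1-c\,\frac{\log\log k}{\log k}\Big)f(A^*).\qquad∎$$

## VIII. Discussion and Conclusion

For information gain in fixed dimension, smoothness of a regular covariance decides whether a constant-factor guarantee needs any assumption on the stream. Under condition (1), none is needed: the stream may drift, be autocorrelated, have an unknown period, or depend on earlier decisions. For Matérn models some loss is unavoidable, but it is only the power $d/(2\nu+d)$ of $\log k$.

The dimension cannot be removed from Theorem 1. Points at distance $\sqrt t$ from the origin, on distinct coordinate axes, have an SE covariance matrix equal to $\operatorname{diag}(1-e^{-t})$ plus a positive rank-one matrix. On such points, $f$ is within $\log(1+sk)$ of an additive utility whose values can be any numbers in $(0,v)$. Present $\Theta(\log k)$ batches of $k$ points, with values doubling from $v/\sqrt k$. The averaging argument of Lemma 6 then gives $\rho(k)=O(1/\log k)$ for fixed $s$ and $d\ge k\log k$.

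We do not know whether the exponential dependence on $d$ can be made polynomial, and we do not claim that $1/10$ is optimal in the plane. It would also be useful to know how much these worst-case constants improve when smoothness is combined with seasonal structure.

## Appendix

**Proof of Lemma 1.** Write $\phi=\phi_p$, let $G$ be the operator of $(p,\mu)$, and let $H=\log G$. The operator $H$ is positive semidefinite and has finite rank, and $\operatorname{tr}H=F(p,\mu)$.

The vectors $\psi(x)=\phi(x)\otimes\phi(x)$ in $L^2(\mathbb R^{2d})$ have inner products $\langle\phi(x),\phi(y)\rangle^2=\langle\phi_q(x),\phi_q(y)\rangle$. Let $E$ be their finite-dimensional span over $x\in\mu'$. On $E$, put $\Psi=\sum_xw'_x\psi(x)\psi(x)^*$, so that $F(q,\mu')=\log\det(I+\Psi)$.

Let $X=H\otimes I+I\otimes H$, and let $W$ be the compression of $e^{-X}=G^{-1}\otimes G^{-1}$ to $E$. Then $0\prec W\preceq I$ and $\langle\psi(x),W\psi(x)\rangle=\sigma^4_{p,\mu}(x)$. Consequently,
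$$F(q,\mu')\le\log\det(W^{-1}+\Psi)\le-\log\det W+\operatorname{tr}(W\Psi),$$
and $\operatorname{tr}(W\Psi)=\sum_xw'_x\sigma^4_{p,\mu}(x)$. It remains to show that $-\log\det W\le2M\operatorname{tr}H$.

Let $(e_j)$ be an orthonormal eigenbasis of $W$. Jensen's inequality gives $\langle e_j,e^{-X}e_j\rangle\ge\exp(-\langle e_j,Xe_j\rangle)$. So
$$-\log\det W\le\sum_j\langle e_j,Xe_j\rangle .$$

Each $\psi(x)$ is $\sqrt{p(a)p(b)}$ times a function of $a+b$. Hence $e_j(a,b)=\sqrt{p(a)p(b)}\,h_j(a+b)$, where the functions $\sqrt q\,h_j$ are orthonormal in $L^2(\mathbb R^d)$. Fix a unit vector $\xi\in L^2(\mathbb R^d)$. For each $b$, the functions $a\mapsto(\sqrt q\,h_j)(a+b)$ are orthonormal, so Bessel's inequality gives
$$\begin{aligned}\sum_j\langle e_j,(\xi\xi^*\otimes I)e_j\rangle&=\int\sum_j\Big|\int\overline{\xi(a)}\sqrt{p(a)p(b)}\,h_j(a+b)\,da\Big|^2db\\&\le\iint|\xi(a)|^2\,\frac{p(a)p(b)}{q(a+b)}\,da\,db\le M .\end{aligned}$$
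Summing over the spectral decomposition of $H$ gives $\sum_j\langle e_j,(H\otimes I)e_j\rangle\le M\operatorname{tr}H$. By symmetry the same bound holds for $I\otimes H$. ∎

**Proof of Lemma 2.** We omit the fixed design from the notation. Let $m=\lceil L\sqrt d\,\rceil$ and $U(\omega)=g(\sqrt d\,|\omega|_\infty)$. Then $U\le S$ and $S(\cdot/L)\le U(\cdot/m)$. So it suffices to prove $F(U(\cdot/m))\le m^dF(U)$.

Since $F$ is continuous in $L^1$, we may assume that $U$ is a finite sum $\sum_ic_i\mathbf 1_{Q(r_i)}$, with $c_i>0$ and $r_1\ge r_2\ge\cdots$. Let $U_i$ be the $i$th partial sum, with $U_0=0$, and let $V_i=U_i(\cdot/m)$.

Almost everywhere, $V_i-V_{i-1}$ is a sum of $m^d$ translates of $U_i-U_{i-1}$ by vectors $z$ with $|z|_\infty\le(m-1)r_i$. For each such $z$ we have $U_{i-1}(\cdot-z)\le V_{i-1}$, because $(m-1)r_i+r_h\le mr_h$ for $h<i$. Add the translates one at a time. By diminishing returns and (F3), each contributes at most $F(U_i)-F(U_{i-1})$. Thus
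$$F(V_i)-F(V_{i-1})\le m^d\big(F(U_i)-F(U_{i-1})\big).$$
Summing over $i$ proves the lemma. ∎

**Proof of Lemma 3.** If $|A|=k$, then $\tau=v$ bounds every gain. Otherwise every rejection was made at a price of at most $\tau$. In both cases $f_A(x)\le\tau$ on $B$. The variance bounds follow, since $e^\tau-1\le(\tau/v)s$ by convexity.

The first observation is sampled, so $f(A)\ge v$. If $\ell\ge\log k$, then $k\tau\le v\le f(A)$. Otherwise,
$$b(\ell)-b(\ell+1)=\frac1{2(1+\ell)(2+\ell)}+\frac1{2(1+\log k)}\ge\frac1{2\Lambda}.$$
The interval $[kb(\ell+1),kb(\ell)]$ has the integer right endpoint $\min\{|A|+1,k\}$. It therefore contains at least $k/(2\Lambda)$ positive integers $j$, and each has $\tau_j\ge\tau/e$. These prices sum to at most $f(A)+v\le2f(A)$. Hence $k\tau\le4e\Lambda f(A)$.

Finally, submodularity gives $f(A^*)\le f(A)+k\tau$. ∎

**Proof of Lemma 4.** Put $\theta=e^{-\ell}$. By Lemma 3, $\sigma_A^2\le\theta$ on $B$, and $ks\theta\le C\Lambda f(A)$. Regularity makes $g(r)/g(r/L)$ nonincreasing in $r$, so this ratio is at most $1/\Lambda$ for $r\ge R$. Hence
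$$S\le g(0)\mathbf 1_{Q(R)}+\Lambda^{-1}S(\cdot/L).$$
By subadditivity, we may bound the contributions of the two terms to $f(B)$ separately.

*High frequencies.* Lemma 2 and (F2) give
$$F(\Lambda^{-1}S(\cdot/L),sB)\le CL^dF\big(S,(s/\Lambda)B\big)\le CL^d\big(f(A)+ks\theta/\Lambda\big)\le CL^df(A).$$

*Low frequencies.* On the line, let $p_1(t)=(1-|t|)^+$ and $q_1=p_1*p_1$. The cubic spline $q_1$ is at least $1/6$ on $[-1,1]$, and equals $(2-|t|)^3/6$ for $1\le|t|\le2$. So for $a,b\in(-1,1)$,
$$q_1(a+b)\ge\frac{(2-|a+b|)^3}{48}\ge\frac{(p_1(a)+p_1(b))^3}{48}.$$
It follows that
$$\int\frac{p_1(a)p_1(b)}{q_1(a+b)}\,db\le96\int_0^1\frac{p_1(a)}{(p_1(a)+t)^2}\,dt\le96 .$$

Let $r=R/\sqrt d$, which is at least $1$ for large $\ell$. Put $p(\omega)=r^{-d}\prod_ip_1(\omega_i/r)$ and $q=p*p$. Then Lemma 1 applies with $M=96^d$, and $\mathbf 1_{Q(r)}\le(6r)^dq$.

Set $\delta=r^d\theta^{1/4}$. Since $S\ge g(R)=\theta^{1/4}$ on $Q(r)$, we have $\delta p\le S$. By (F1) and (F4), the design $\mu=\delta sA$ satisfies
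$$F(p,\mu)\le f(A),\qquad\sigma^2_{p,\mu}\le\theta/\delta\ \text{ on }B .$$
Lemma 1 now gives
$$F(g(0)\mathbf 1_{Q(r)},sB)\le2\cdot96^df(A)+g(0)(6r)^d\,\frac{ks\theta^2}{\delta^2}\le Cf(A)+Cks\theta^{3/2}.$$
The last term is at most $C(2+\ell)^2e^{-\ell/2}f(A)\le Cf(A)$. Finally, $\lceil\sqrt d\,\rceil^d$ translates of $Q(r)$ cover $Q(R)$. By (F1) and (F3), $F(g(0)\mathbf 1_{Q(R)},sB)\le Cf(A)$. ∎

**Proof of Lemma 5.** If the concave function $\log g(e^t)$ had slope at least $-d$ everywhere, $S$ would not be integrable. So its slope is eventually at most $-\beta_0$ for some $\beta_0>d$. This is the first claim.

*Lower bound.* Write $R=R(n)$ and $m=\lfloor R/(\pi\sqrt d)\rfloor$. Put weight $n/m^d$ on each point $x$ of the grid $\{0,1/m,\dots,(m-1)/m\}^d$. The functions $e^{i\omega\cdot x}$ are orthogonal on $Q(\pi m)$, and $S\ge1/n$ there. So the weighted Gram matrix is at least $(2\pi)^dI$, and $\gamma(n)\ge m^dv$.

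*Upper bound.* Let $\chi(t)$ be the supremum of $F(\mathbf 1_{Q(1)},\mu)$ over designs in $[0,1]^d$ of total weight $t$. By (F2), $\chi(t)\le2^dt$.

For $\omega\in Q(1)$ and $x\in[0,1]^d$, the function $e^{i\omega\cdot x}$ differs from its Taylor polynomial in $\omega$ of degree less than $m$ by at most $d^m/m!$. These polynomials are bounded by $e^d$ and lie in a space of dimension at most $m^d$. Split each feature accordingly as $\phi=\phi_0+\phi_1$, and use $\phi\phi^*\preceq2\phi_0\phi_0^*+2\phi_1\phi_1^*$. This gives
$$\chi(t)\le m^d\log(1+Ct)+Ct\,(d^m/m!)^2 .$$
Taking $m=\lceil C\log(2+t)\rceil$, we obtain $\chi(t)\le C\min\{t,\log^{d+1}(2+t)\}$.

Let $g_0=g(0)$, and $g_j=g(2^{j-1})$ for $j\ge1$. Then $S\le\sum_{j\ge0}g_j\mathbf 1_{Q(2^j)}$, and $2^{jd}$ translates of $Q(1)$ cover $Q(2^j)$. By (F1) and (F3),
$$\gamma(n)\le\sum_{j\ge0}2^{jd}\chi(sng_j).$$
When $2^{j-1}>R$ we have $ng_j\le(2^{j-1}/R)^{-\beta_0}$, so these terms sum to $O(R^d)$. The other terms sum to $O(R^d\log^{d+1}n)$.

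For the Matérn covariance, $ng_j\le C(R/2^j)^{2\nu+d}$. Indexing the terms with $2^{j-1}\le R$ downwards from the largest $j$, their sum is at most
$$CR^d\sum_{i\ge0}2^{-id}(1+i)^{d+1}=O(R^d).$$
Since $R=\Theta(n^{1/(2\nu+d)})$, the last claim follows. ∎

**Proof of Lemma 6.** For each $h$, choose a design of weight $n_h$ with value at least $\gamma(n_h)/2$. Let $Z\subset[0,1]^d$ be the union of their supports.

Run the greedy algorithm on $Z$, with repetitions allowed, for $\lceil n_h\rceil$ steps, and call the result $Y_h$. Every remaining marginal gain on $Z$ is at most $f(Y_h)/n_h$. Since $\log(1+s\sigma^2)\ge v\sigma^2$ for $\sigma^2\le1$, fact (F2) gives
$$\gamma(n_h)/2\le(1+s/v)f(Y_h).$$

A *cell* is a translate of $Z$ in which each point is repeated $k$ times. Group $h$ consists of $D_h=\lfloor k/(2n_h)\rfloor\ge k/(4n_h)$ cells. Stream $i$ presents groups $1,\dots,i$, and is padded to a common length with copies of one point.

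Put $o_i=k\gamma(n_i)/n_i$, and note that $o_i\ge v\sqrt k$. Placing a copy of $Y_i$ in every cell of group $i$ uses at most $k$ samples. The covariance vanishes at infinity, so if the cells are far enough apart, stream $i$ has
$$f(A^*)\ge\tfrac12D_if(Y_i)\ge c\,o_i ,$$
where $c$ depends only on $s$.

Fix an algorithm with worst-case ratio $\rho$. Its expected number of samples in group $h$ is the same in all streams $i\ge h$. Call this number $x_hk$, so that $\sum_hx_h\le1$. By subadditivity, concavity of $\gamma$ and (i), the expected value of these samples is at most
$$D_h\,\gamma(x_hk/D_h)\le\frac k{n_h}\gamma(x_hn_h)\le C_0x_h^\alpha o_h .$$
The padding contributes at most $\log(1+sk)$. By (ii), $o_h\le2^{h-i}o_i$ for $h\le i$. So stream $i$ gives
$$c\rho\le C_0\sum_{h\le i}2^{h-i}x_h^\alpha+\frac{\log(1+sk)}{v\sqrt k}.$$
Average over $i=1,\dots,T$. The first term averages to at most $2C_0T^{-1}\sum_hx_h^\alpha$, which is at most $2C_0T^{-\alpha}$ by concavity. ∎
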